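\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newcommand{\KL}{D_{KL}^{\pi}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Group-averaged Markov chains: a short proof of the comparison theorem in finite state space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Choi, Lim and Wang that compares a $\pi$-stationary kernel $P$ with its sandwiches by the Gibbs ($G$), Metropolis--Hastings ($M$) and Barker ($B$) orbit kernels. The comparison covers the absolute spectral gap, the asymptotic variance and the Kullback--Leibler (KL) divergence, with the cases of equality. The Pythagorean identity for $GPG$ and the KL inequalities for $M$ and $B$ all follow from one identity that holds along each sample path of the sandwich. The variance bound follows by projecting the Poisson equation, which also gives its exact deficit. We then recover the reduction to the orbit space, the KL-optimal partition, the convergence rate for two alternating group actions, and exact uniform sampling with logarithmically many actions.
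\end{abstract}

\tableofcontents

\section{Introduction}
A Markov chain Monte Carlo sampler with local moves may take a long time to pass between the modes of its target $\pi$. When a group acts on the state space, one remedy is to move within the current orbit before and after each step. This replaces the sampler $P$ by a sandwich $QPQ$. Continuing the work of \citet{CW25}, \citet{CLW} studied this construction when $Q$ is the Gibbs kernel $G$, the Metropolis--Hastings kernel $M$ or the Barker kernel $B$ on the orbits.

Their main result, which we call the comparison theorem, is spread over their Propositions 3.2, 3.3, 4.1, 5.3 and 5.4 and Corollary 5.5. It has three parts. First, sandwiching a reversible $P$ cannot reduce its absolute spectral gap. Second, passing to $GPG$ raises the asymptotic variance of $f$ by at most $2\|f-Gf\|_\pi^2$. Third, $GPG$ is the information projection of $P$ onto the $G$-invariant kernels, and no sandwich is further than $P$ from any such kernel in Kullback--Leibler (KL) divergence.

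The closest subsequent work is \citet[Theorem 3.1]{CW26}, where the projection property is extended to Bregman divergences and related to the co-clustering results of \citet{Banerjee}. Pythagorean identities for lumped chains also appear in \citet{WW}. Both \citet{CLW} and \citet{CW26} compute the entries of $GPG$, deduce that $P$ and $GPG$ have the same flows between orbits, expand the divergence, and cancel a cross term block by block. The latter paper then treats vanishing blocks case by case. For $M$ and $B$, \citet{CLW} give a second argument, based on the log-sum inequality and a time-reversal identity. For the variance, they invoke a variational formula, split the supremum into two problems, and analyse the maximiser to settle equality.

We prove all three parts, with no additional hypotheses, by a more direct route. For the KL divergence, we run the three steps of the sandwich and observe that the density of an invariant kernel takes the same value at the inner and the outer pair of states. No cross term arises and the entries of $GPG$ are never computed. The same identity covers $G$, $M$, $B$, one-sided products and kernels with zero entries. For the variance, we apply $G$ to the Poisson equation. The deficit in the bound is then a Dirichlet energy, so the inequality and its equality case come together and no optimisation is needed.

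The underlying ideas are classical. Splitting a log-likelihood ratio before taking expectations is how one proves the chain rule for relative entropy, and the KL inequalities are instances of data processing \citep[Chapter 2]{CT}. The variance argument is Galerkin orthogonality from finite element analysis \citep{SF}. For the spectral gap we use the usual operator norm bound for sandwich algorithms, as in \citet{HM} and \citet{KH}, and claim no novelty.

Section \ref{sec:prelim} fixes the notation. Sections \ref{sec:gap}, \ref{sec:var} and \ref{sec:KL} each state and prove one part of the comparison theorem. The remaining sections are not needed for that proof and treat further results of \citet{CLW}: the orbit-space reduction in Section \ref{sec:orbit}, the optimal partition in Section \ref{sec:bestG}, and alternating actions in Section \ref{sec:alt}. We do not revisit their additive mixtures, approximation estimates, worked examples or tuning heuristics.

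\section{Preliminaries}\label{sec:prelim}
Write $\llbracket n\rrbracket=\{1,\dots,n\}$. Let $\cX=\llbracket n\rrbracket$ with $n\geq2$, and let $\pi$ be a probability mass on $\cX$ with full support. The space $\ell^2(\pi)$ carries the inner product $\langle f,g\rangle_\pi=\sum_x\pi(x)f(x)g(x)$ and the norm $\|\cdot\|_\pi$. Its mean-zero subspace is $\ell^2_0(\pi)$, and $\|\cdot\|$ denotes the operator norm.

The sets of $\pi$-stationary and $\pi$-reversible transition matrices are $\mathcal S(\pi)$ and $\mathcal L(\pi)$, and $\Pi(x,y):=\pi(y)$. Reversible kernels are self-adjoint. Every $K\in\mathcal S(\pi)$ satisfies $K\Pi=\Pi K=\Pi$, and $\|K\|\leq1$ by Jensen's inequality.

\subsection{Group actions and orbit kernels}
Let a group act on $\cX$ with orbits $\cO_1,\dots,\cO_k$, and let $\cO(x)$ be the orbit of $x$. We write $S$ for the space of functions that are constant on each orbit. An \emph{orbit kernel} is any $Q\in\mathcal L(\pi)$ with $Q(x,y)=0$ for $y\notin\cO(x)$. Such a kernel fixes every function in $S$. The identity $I$ is an orbit kernel, and so is every power of an orbit kernel.

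\subsection{Gibbs, Metropolis--Hastings and Barker samplers}
The Gibbs kernel is
\begin{equation}\label{eq:G}
G(x,y):=\frac{\pi(y)}{\pi(\cO(x))}\,\mathbf 1\{\cO(x)=\cO(y)\}.
\end{equation}
For $y\in\cO(x)\setminus\{x\}$, set
\[
M(x,y):=\frac{\min\{1,\pi(y)/\pi(x)\}}{|\cO(x)|-1},\qquad
B(x,y):=\frac{\pi(y)/(\pi(x)+\pi(y))}{|\cO(x)|-1},
\]
and put the rest of each row on the diagonal. All three satisfy detailed balance, so they are orbit kernels. We use nothing else about $M$ and $B$.

Since $G$ is self-adjoint, maps into $S$ and fixes $S$, it is the orthogonal projection onto $S$. Hence $QG=G$ for every orbit kernel $Q$, and $GQ=G$ by taking adjoints. For orbit kernels $Q,Q'$ and any $P$, it follows that
\begin{equation}\label{eq:absorb}
G(QPQ')G=GPG.
\end{equation}

\section{Comparison of absolute spectral gaps}\label{sec:gap}
The absolute spectral gap of $K\in\mathcal L(\pi)$ is $1-\rho(K)$, where
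\[
\rho(K):=\max_{f\in\ell^2_0(\pi),\ \|f\|_\pi=1}|\langle f,Kf\rangle_\pi|=\|K-\Pi\|.
\]
Since $\|K^t-\Pi\|=\rho(K)^t$, the kernel $K$ is ergodic exactly when $\rho(K)<1$.

\begin{prop}\label{prop:gap}
For $P\in\mathcal L(\pi)$ and any orbit kernel $Q$,
\[
\rho(GPG)\leq\rho(QPQ)\leq\rho(P).
\]
If $P\neq\Pi$, then $\rho(QPQ)=\rho(P)$ if and only if $P$ has an eigenfunction $g\in\ell^2_0(\pi)$ with eigenvalue $\pm\rho(P)$ such that $Q^2g=g$. For $Q=G$, the last condition reads $g\in S$.
\end{prop}

\begin{proof}
The second inequality follows from $QPQ-\Pi=Q(P-\Pi)Q$ and $\|Q\|\leq1$. Applying it with $(QPQ,G)$ in place of $(P,Q)$ gives the first, by \eqref{eq:absorb}.

Suppose $\rho(QPQ)=\rho(P)=:\rho>0$. Let $f$ attain the maximum defining $\rho(QPQ)$, and put $g=Qf$. Then
\[
\rho=|\langle g,Pg\rangle_\pi|\leq\|g\|_\pi\|Pg\|_\pi\leq\rho\|g\|_\pi^2\leq\rho.
\]
Equality throughout gives $Pg=\pm\rho g$ and $\langle f,Q^2f\rangle_\pi=\|g\|_\pi^2=1$. The latter forces $Q^2f=f$, so $Q^2g=g$. Conversely, for any $g$ as in the statement, $Qg$ is a mean-zero eigenfunction of $QPQ$ with eigenvalue $\pm\rho(P)$.
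\end{proof}

If $P=\Pi$, every sandwich equals $\Pi$ and equality is automatic. For $Q\in\{M,B\}$, \citet{CLW} state the first inequality under the assumption that $P$ has non-negative spectrum, which is therefore unnecessary.

\section{Comparison of asymptotic variances}\label{sec:var}
Let $K\in\mathcal S(\pi)$ be ergodic and $f\in\ell^2_0(\pi)$. With $Z(K):=(I-K+\Pi)^{-1}$, the function $Z(K)f$ is the mean-zero solution $h$ of the Poisson equation $(I-K)h=f$. For a chain $(\xi_s)$ with kernel $K$, the asymptotic variance is given by the standard formula \citep[Chapter 6]{Bremaud}
\[
v(f,K):=\lim_{t\to\infty}\frac1t\operatorname{Var}\bigg(\sum_{s=1}^tf(\xi_s)\bigg)=2\langle f,Z(K)f\rangle_\pi-\|f\|_\pi^2.
\]
For ergodic $P\in\mathcal L(\pi)$, the Dirichlet form $\cE(g,w):=\langle(I-P)g,w\rangle_\pi$ is symmetric. Since $\rho(P)<1$, we have $\cE(g,g)\geq0$, with equality only for constant $g$.

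\begin{prop}\label{prop:var}
Let $P\in\mathcal L(\pi)$ be ergodic, let $f\in\ell^2_0(\pi)$ and put $f_\perp=(I-G)f$. Then
\[
v(f,GPG)\leq v(f,P)+2\|f_\perp\|_\pi^2,
\]
with equality if and only if $Z(P)f\in S$. In particular, if $Gf=f$ then $v(f,GPG)\leq v(f,P)$, with the same condition for equality.
\end{prop}

\begin{proof}
The kernel $GPG$ is ergodic by Proposition \ref{prop:gap}. Put $h=Z(P)f$, $\widehat h=Z(GPG)f$ and $u=G\widehat h$. Applying $I-G$ and $G$ to the Poisson equation $\widehat h-GPu=f$ gives
\[
\widehat h=u+f_\perp,\qquad G(I-P)u=Gf.
\]
As $f=(I-P)h$, the second equation says that $\cE(h-u,w)=0$ for all $w\in S$. Using this with $w=u$ in the last step,
\begin{equation}\label{eq:deficit}
\frac{v(f,P)-v(f,GPG)}2+\|f_\perp\|_\pi^2=\langle f,h-u\rangle_\pi=\cE(h,h-u)=\cE(h-u,h-u).
\end{equation}
The right side is non-negative. If it vanishes, then $h-u$ is constant and so $h\in S$. If $h\in S$, it vanishes by the choice $w=h-u$.
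\end{proof}

\section{Pythagorean identity and comparison of KL divergences}\label{sec:KL}
For transition matrices $P$ and $R$, let
\[
\KL(P\|R):=\sum_{x,y:\,P(x,y)>0}\pi(x)P(x,y)\log\frac{P(x,y)}{R(x,y)},
\]
where $\log(a/0)=+\infty$ for $a>0$. By Gibbs' inequality in each row, this lies in $[0,\infty]$ and vanishes only when $P=R$. The set of $G$-invariant kernels is
\[
\mathbf G:=\{R\in\mathcal S(\pi):GRG=R\}.
\]
It contains $\Pi$, and it contains $GPG$ for every $P\in\mathcal S(\pi)$.

We call $r(x,y)=R(x,y)/\pi(y)$ the \emph{density} of $R$. By \eqref{eq:G}, the row $G(x,\cdot)$ depends only on $\cO(x)$, and the column $G(\cdot,y)/\pi(y)$ depends only on $\cO(y)$. Thus the density of $R=GRG$ depends only on the orbits of its two arguments.

\begin{prop}\label{prop:KL}
Let $P\in\mathcal S(\pi)$ and $R\in\mathbf G$, and let $Q,Q'$ be orbit kernels.
\begin{enumerate}[(i)]
\item We have $\KL(P\|GPG)<\infty$ and
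\[
\KL(P\|R)=\KL(P\|GPG)+\KL(GPG\|R).
\]
Hence $GPG$ is the unique minimiser of $\KL(P\|\cdot)$ over $\mathbf G$.
\item We have $\KL(P\|R)\geq\KL(QPQ'\|R)\geq\KL(GPG\|R)$.
\end{enumerate}
\end{prop}

\begin{proof}
Draw $X_0\sim\pi$ and run the three steps of the sandwich,
\begin{equation}\label{eq:path}
X_0\xrightarrow{\ Q\ }X_1\xrightarrow{\ P\ }X_2\xrightarrow{\ Q'\ }X_3.
\end{equation}
Then $(X_1,X_2)$ is a stationary step of $P$, and $(X_0,X_3)$ is a stationary step of $QPQ'$. Let $p,q,r$ be the densities of $P$, $QPQ'$ and $R$. Almost surely $p(X_1,X_2)$ and $q(X_0,X_3)$ are positive, so $L:=p(X_1,X_2)/q(X_0,X_3)$ lies in $(0,\infty)$. The outer steps do not change the orbit, so $r(X_1,X_2)=r(X_0,X_3)$. Therefore, in $(-\infty,\infty]$,
\[
\log\frac{p(X_1,X_2)}{r(X_1,X_2)}=\log L+\log\frac{q(X_0,X_3)}{r(X_0,X_3)}.
\]
Taking expectations gives
\begin{equation}\label{eq:key}
\KL(P\|R)=\E\log L+\KL(QPQ'\|R),
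\end{equation}
where $\E\log L$ is finite and does not depend on $R$.

For (i), take $Q=Q'=G$. The choice $R=GPG$ in \eqref{eq:key} identifies $\E\log L$ as $\KL(P\|GPG)$.

For (ii), cancelling $P(x_1,x_2)$ on the paths where it is positive gives
\begin{align*}
\E[1/L]&\leq\sum_{x_0,x_1,x_2,x_3}\pi(x_0)Q(x_0,x_1)\,\pi(x_2)Q'(x_2,x_3)\,q(x_0,x_3)\\
&=\sum_{x_0,x_3}\pi(x_0)\pi(x_3)q(x_0,x_3)=1.
\end{align*}
Thus $\E\log L\geq1-\E[1/L]\geq0$, which is the first inequality. Applying it to $QPQ'$, with $G$ on both sides, gives the second by \eqref{eq:absorb}.
\end{proof}

By \eqref{eq:absorb}, part (i) applied to $MPM$ or $BPB$ shows that these kernels also have information projection $GPG$. Taking $Q=I$ or $Q'=I$ in (ii) covers $PM$, $MP$, $PB$ and $BP$. Repeated use of (ii) gives, for $Q\in\{M,B\}$ and every $R\in\mathbf G$, including $R=\Pi$,
\[
\KL(P\|R)\geq\KL(QPQ\|R)\geq\KL(Q^2PQ^2\|R)\geq\dots\geq\KL(GPG\|R).
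\]
This completes the proof of the comparison theorem.

\citet{CLW} show by example that the identity in (i) fails when $G$ is replaced by $M$. Identity \eqref{eq:key} shows what remains true: the divergence from $R$ still drops by the same amount for every $R\in\mathbf G$.

\section{Orbit-space reduction and exact sampling}\label{sec:orbit}
Let $\overline\pi(i):=\pi(\cO_i)$. Following \citet{JSTV}, the projection chain of $P$ is the kernel on $\llbracket k\rrbracket$ given by
\[
\overline P(i,j):=\frac1{\overline\pi(i)}\sum_{x\in\cO_i,\ y\in\cO_j}\pi(x)P(x,y).
\]
In particular $\overline\Pi(i,j)=\overline\pi(j)$. The path \eqref{eq:path} also yields Propositions 2.5, 6.2 and 6.3 of \citet{CLW}.

\begin{prop}\label{prop:orbit}
Let $P\in\mathcal S(\pi)$. Then $\overline{QPQ'}=\overline P$ for all orbit kernels $Q,Q'$, and
\[
\KL(GPG\|\Pi)=D_{KL}^{\overline\pi}(\overline P\|\overline\Pi).
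\]
In particular, $GPG=\Pi$ if and only if $\overline P=\overline\Pi$. If $k<n$, then $\mathrm{spec}(GPG)=\mathrm{spec}(\overline P)\cup\{0\}$.
\end{prop}

\begin{proof}
The first claim is the equality
\[
\overline\pi(i)\overline P(i,j)=\mathbb P(X_1\in\cO_i,X_2\in\cO_j)=\mathbb P(X_0\in\cO_i,X_3\in\cO_j).
\]
Take $Q=Q'=G$. The density $q$ of $GPG$ has a constant value $q_{ij}$ on $\cO_i\times\cO_j$, so the last probability is $\overline\pi(i)\overline\pi(j)q_{ij}$. Hence $q_{ij}=\overline P(i,j)/\overline\pi(j)$, and both divergences equal $\E\log q(X_0,X_3)$. This value of $q_{ij}$ also shows that $GPG$ acts as $\overline P$ on $S\cong\mathbb R^k$. It vanishes on $S^\perp$, which has dimension $n-k$.
\end{proof}

\section{Optimal partition in KL divergence}\label{sec:bestG}
Taking $P=I$ in Proposition \ref{prop:orbit} gives $\KL(G\|\Pi)=H(\overline\pi)$, where $H(b):=-\sum_ib_i\log b_i$. Proposition 7.1 of \citet{CLW}, proved there by repeated exchanges between blocks, is thus equivalent to the minimum entropy statement in \citet[Theorem 1]{CGV}, proved there by Schur concavity. The proof below uses a single identity, which is an explicit form, for this case, of an entropy inequality of \citet{HV}.

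\begin{prop}\label{prop:bestG}
Suppose $\pi(1)\leq\dots\leq\pi(n)$ and $k\in\llbracket n\rrbracket$. Among partitions into $k$ orbits, $\KL(G\|\Pi)$ is minimised by $\{1\},\dots,\{k-1\},\{k,\dots,n\}$.
\end{prop}

\begin{proof}
Let $a_1,\dots,a_k$ be the masses of these blocks, and let $b_1\leq\dots\leq b_k$ be those of any other partition. The $i$ lightest blocks of the latter contain at least $i$ states, hence a state of mass at least $\pi(i)$. So $b_i\geq\pi(i)=a_i$ for $i<k$. Since $\sum_ia_i=\sum_ib_i=1$,
\[
H(b)-H(a)=\sum_{i=1}^ka_i\log\frac{a_i}{b_i}+\sum_{i=1}^{k-1}(b_i-a_i)\log\frac{b_k}{b_i}.
\]
The first sum is non-negative by Gibbs' inequality, and the second is non-negative term by term.
\end{proof}

For this partition, the four exact-sampling conditions in Proposition 7.2 of \citet{CLW} are the equations $\overline P(i,j)=\overline\pi(j)$ of Proposition \ref{prop:orbit}, grouped according to whether $i=k$ and whether $j=k$.

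\section{Alternating Gibbs kernels}\label{sec:alt}
Let $G_1,G_2$ be the Gibbs kernels of two actions with orbits $(\cO_i)_{i=1}^{k_1}$ and $(\mathcal C_j)_{j=1}^{k_2}$. Write $S_1,S_2$ for their ranges and $G_\infty$ for the orthogonal projection onto $S_1\cap S_2$. The overlap matrix is
\[
T(j,i):=\frac{\pi(\cO_i\cap\mathcal C_j)}{\sqrt{\pi(\cO_i)\pi(\mathcal C_j)}}.
\]
The next statement combines Proposition 8.6 of \citet{CLW} with the exact rate of \citet{KW}. Its proof is the classical computation of principal angles \citep{BG}.

\begin{prop}
Let $\sigma$ be the largest singular value of $T$ below $1$, with $\sigma=0$ if there is none. Then $\|(G_1G_2)^t-G_\infty\|=\sigma^{2t-1}$ for every integer $t\geq1$.
\end{prop}

\begin{proof}
The normalised orbit indicators are orthonormal bases of $S_1$ and $S_2$, and $T$ is the matrix of inner products between them. Its singular value decomposition gives new orthonormal bases $(u_l)$ and $(w_l)$ with $\langle u_l,w_l\rangle_\pi=\sigma_l$ for $l\leq m:=\min\{k_1,k_2\}$, and $\langle u_l,w_{l'}\rangle_\pi=0$ for $l\neq l'$. Hence
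\[
(G_1G_2)^tf=\sum_{l=1}^m\sigma_l^{2t-1}\langle f,w_l\rangle_\pi\,u_l.
\]
Here $\sigma_l\leq1$, with equality exactly when $u_l=w_l$. The terms with $\sigma_l=1$ therefore form the orthogonal projection onto a subspace of $S_1\cap S_2$. This projection is the limit of $(G_1G_2)^t$, so it fixes $S_1\cap S_2$ and equals $G_\infty$. The other terms form an operator of norm $\sigma^{2t-1}$.
\end{proof}

Finally, Corollary 8.9 of \citet{CLW} samples uniformly from $2^d$ states with $O(d)$ Gibbs kernels, by a recursion in which $d$ is a power of two. The ordinary systematic-scan Gibbs sampler does this for every $d$.

\begin{prop}
If $\pi$ is uniform and $n=2^d$, then $\Pi$ is a product of $d$ Gibbs kernels whose orbits all have size two.
\end{prop}

\begin{proof}
Identify $\cX$ with $\{0,1\}^d$, and let $G_i$ be the Gibbs kernel of the action that flips bit $i$. It replaces that bit by an independent fair bit, so $G_1\cdots G_d=\Pi$.
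\end{proof}

\end{document}
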